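\documentclass[a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,epigraph}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\defeq}{\vcentcolon=}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\xp}[1]{^{\otimes #1}}
\DeclareMathOperator{\Tr}{Tr}
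\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\U}{U}

\title{The complexity of optimal asymmetric cloning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Universal asymmetric cloning turns $p$ copies of an unknown $d$-dimensional pure state into $q$ clones of unequal quality. For general $p$ and $q$, the known formulations of this unitary-equivariant problem have exponential size, and it has been argued that no efficient solution should exist. We study the complexity of maximizing a nonnegative combination of fidelities up to error $\eps$. For fidelities of individual clones, we characterize the optimum by $q$ quadratic equations and compute it, together with a circuit attaining it, in time polynomial in $q$, $\log d$ and $\log(1/\eps)$. For joint fidelities of an arbitrary list of sets of clones, we do the same in time polynomial in the input size and $1/\eps$ whenever $d$ is fixed. When $d$ is part of the input, fidelities of pairs already make the problem NP-hard. The algorithms also decide, up to $\eps$, whether prescribed lower bounds on the fidelities can be met.
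\end{abstract}

\maketitle
\tableofcontents

\setlength{\epigraphwidth}{6cm}
\epigraph{A single quantum cannot be cloned.}{\textit{Wootters and Zurek} \cite{WZ82}}

\section{Introduction}

Quantum information cannot be copied, but it can be shared. Whatever one recipient gains is paid for by the others, and the terms of this exchange limit eavesdroppers as well as the correlations in a many-body system. When all recipients are treated alike, symmetry determines the best way to share. This paper is about the case when they are not.

\subsection{Optimization over unitary-equivariant channels}

Grinko and Ozols \cite{GO22} showed how to remove the local dimension $d$ from optimization problems over $\U(d)$-equivariant channels with $p$ inputs and $q$ outputs. Given an extra symmetry, they use Jucys--Murphy elements of the walled Brauer algebra to obtain a linear program, at a cost that grows with $(p+q)!$. Explicit irreducible representations of the relevant matrix algebra \cite{GBO23} dispense with the extra symmetry, but leave blocks of exponential size.

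Asymmetric cloning is the example chosen in \cite{GO22} of a problem that does not reduce to a linear program. It is treated there for $p=1$, $q=3$ and $d \in \{2,3\}$. Since it has no permutational symmetry among the outputs, it is a natural test of whether such problems can be solved for many systems.

\subsection{Asymmetric cloning}

Symmetric $p \to q$ cloning was solved by Werner \cite{Wer98} and by Keyl and Werner \cite{KW99}. Work on the asymmetric problem began with two and three clones \cite{Cer00,FFC05} and with two groups of clones \cite{IAG05}. The trade-off between single-clone fidelities is known for $p=1$ \cite{KRK12,NPR22} and for $p=q-1$ \cite{KRK12,Kay14}.

The closest earlier work is that of Kay \cite{Kay14}. He reduced the general problem, including joint fidelities of several clones, to quadratic constraints on $\binom{q}{p}$ variables. He also gave evidence that the range $1<p<q-1$ requires non-convex optimization, and did not expect an efficient solution unless $\mathrm{P}=\mathrm{NP}$.

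\subsection{Summary of the main results}

Let $F_Y(\Phi)$ be the fidelity of the clones in a set $Y \subseteq [q]$ under a cloner $\Phi$. Given a list $\Lambda$ of such sets and a probability vector $\alpha$ on $\Lambda$, we want
\begin{equation}\label{eq:opt}
  F^*(\alpha) \defeq \max_\Phi \sum_{Y \in \Lambda} \alpha_Y F_Y(\Phi).
\end{equation}

\begin{theorem*}[Informal]
Let $1 \le p<q$ and $d \ge 2$, and allow additive error $\eps$.
\begin{enumerate}
\item If $\Lambda$ consists of singletons, then $F^*(\alpha)$ and a circuit attaining it can be computed in time polynomial in $q$, $\log d$, $\log(1/\eps)$ and the length of $\alpha$.
\item For arbitrary $\Lambda$, the same can be done in time polynomial in $q^{d-1}$, $1/\eps$ and the length of $(\Lambda,\alpha)$.
\item If $\Lambda$ consists of pairs, $d=2q^3$ and $\eps=1/(2q^2)$, the problem is NP-hard.
\end{enumerate}
\end{theorem*}

The formal statements are Theorems~\ref{thm:single}, \ref{thm:joint} and~\ref{thm:hard}. Both algorithms are classical and deterministic. Thus, at inverse-polynomial precision, the hardness anticipated in \cite{Kay14} does occur, but only when joint fidelities and growing dimension are present together.

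For singletons there is also an exact answer. If the $\alpha_i$ are positive and distinct, then
\begin{equation}\label{eq:value}
  F^*(\alpha)=\frac{1+\max_r \sum_i \alpha_i r_i}{p+d},
\end{equation}
where $r \in \R^q$ ranges over the solutions of
\begin{equation}\label{eq:quad}
  r_i^2=(p+d-1)\,r_i+\sum_{j \ne i}\frac{\alpha_j}{\alpha_j-\alpha_i}\,(r_i-r_j),
  \qquad \forall i \in [q],
\end{equation}
that satisfy $\sum_i r_i=p(d+q-1)$.

\subsection{Intuition}

A \emph{trivial cloner} hands the $p$ inputs to $p$ chosen recipients and gives noise to the rest. By \cite{Kay14}, some superposition of trivial cloners with nonnegative amplitudes is optimal. Although there are exponentially many trivial cloners, any two have overlap at least $q^{-(d-1)}$. Every nonnegative superposition therefore overlaps the optimum, and this forces a large gradient at every suboptimal point. We can then improve a candidate one trivial cloner at a time, as in column generation or the Frank--Wolfe method \cite{FW56}.

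For large $d$ the overlaps vanish and we need a different idea. The single-clone objective does not commute with the Jucys--Murphy elements, but it commutes with a deformation of them that depends on $\alpha$. The deformed elements are Hamiltonians of a Gaudin magnet \cite{Gau76}, and \eqref{eq:quad} is an instance of the quadratic equations known for such models \cite{FESG11,CDVV15}. We start from a trivial cloner, which is optimal for extremely unequal weights, and follow the optimum as the weights move to $\alpha$.

Following solutions by Taylor expansion and Newton's method is an established heuristic \cite{FESG11}. Following eigenvectors adiabatically by means of all the commuting Hamiltonians was proposed in \cite{LPSC25}, with numerical evidence for the required gap. We prove the estimates needed for cloning, using the classification of real rational functions by Eremenko and Gabrielov \cite{EG05}.

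\subsection{Open problems}

\begin{enumerate}
\item Can joint fidelities in fixed dimension be optimized in time polynomial in $\log(1/\eps)$?
\item Negative weights reward bad clones, and they are needed to describe the entire regions plotted in \cite{GO22}. Is that problem tractable?
\item What happens when the inputs are copies of a mixed state?
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:trivial} reviews the reduction to trivial cloners. Section~\ref{sec:joint} treats joint fidelities. Section~\ref{sec:JM} introduces the deformed Jucys--Murphy elements, which Section~\ref{sec:single} applies to single-clone fidelities. Section~\ref{sec:app} gives applications. Two technical proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Throughout, $1 \le p<q$, $d \ge 2$ and $V \defeq \C^d$. We write $D_n \defeq \binom{n+d-1}{n}$ for the dimension of the symmetric subspace $\Sym^n V$. Expectations over $x$ and $u$ refer to independent uniformly random unit vectors in $V$.

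\subsection{Cloners and fidelities}

A \emph{cloner} is a quantum channel $\Phi\colon \End(\Sym^p V) \to \End(V\xp{q})$. Its fidelity on $Y \subseteq [q]$ is
\[
  F_Y(\Phi) \defeq \E_x \Tr\bigl[\Phi(\proj{x}\xp{p})\,(\proj{x}\xp{Y} \otimes I)\bigr].
\]
Averaging $\Phi$ over $\U(d)$ preserves these numbers and makes the trace independent of $x$. Hence \eqref{eq:opt} is also the worst-case optimum.

\subsection{Input specification}

An instance consists of $p,q,d$, the list $\Lambda$, a rational probability vector $\alpha$ and a rational error $\eps \in (0,1)$. Let $L$ be $q$ plus the total bit length of these data. The dimension and the error thus contribute only their binary lengths. Each qudit is stored in $\lceil \log_2 d\rceil$ qubits, and circuits use a fixed universal gate set. A circuit is \emph{$\eps$-optimal} if its weighted fidelity is at least $F^*(\alpha)-\eps$ on every input $\ket{x}\xp{p}$.

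\subsection{Symmetric tensors as polynomials}

Let $\Pol_n$ be the space of homogeneous polynomials of degree $n$ on $V$, with the $L^2$ inner product of the unit sphere. Monomials are orthogonal and $\|x^\nu\|^2=(d-1)!\,\nu!/(n+d-1)!$. Consequently
\begin{equation}\label{eq:moment}
  \E\,|\ip{x,u}|^{2n}=1/D_n,
\end{equation}
and the adjoint of multiplication by $x_a\colon \Pol_n \to \Pol_{n+1}$ is $\partial_a/(n+d)$.

The \emph{type} of a string in $[d]^n$ is its vector of symbol counts. We identify $\Pol_n$ with the symmetric subspace of $n$ qudits by sending the normalized monomial with exponent $\nu$ to the uniform superposition $\ket{\nu}$ of all strings of type $\nu$. The operator $x_a\partial_b$ then becomes the sum of $\ket{a}\bra{b}$ over the $n$ qudits.

Regard $\Pol_p \otimes V\xp{q}$ as a space of vector-valued polynomials in $x$. Let $M_Y$ be multiplication by $\proj{x}\xp{Y} \otimes I$ followed by orthogonal projection back to this space, and put
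\[
  M \defeq \sum_{Y \in \Lambda}\alpha_Y M_Y, \qquad 0 \preceq M \preceq I.
\]
We let these operators act trivially on any further register. If $W$ is a Stinespring isometry of $\Phi$, then $v(x) \defeq W x\xp{p}$ is a unit vector and
\begin{equation}\label{eq:form}
  F_Y(\Phi)=\ip{v,M_Y v}.
\end{equation}

\section{Review of the reduction to trivial cloners}\label{sec:trivial}

The inner products \eqref{eq:gram} and Proposition~\ref{prop:perron} are due to Kay \cite{Kay14}. We include short proofs in the present notation.

\subsection{Trivial cloners}

For $S \subseteq [q]$, let $\Theta_S(x,u) \in V\xp{q}$ be the product vector with $x$ at the positions in $S$ and $u$ elsewhere. If $|S|=p$, this is a unit vector in $\Pol_p \otimes V\xp{q} \otimes \Pol_{q-p}$. We call the last factor the \emph{environment}. Define
\[
  \K \defeq \operatorname{span}\{\Theta_S : |S|=p\}, \qquad
  \Delta \defeq \operatorname{conv}\{\Theta_S : |S|=p\}.
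\]
Evaluating at orthogonal $x$ and $u$ shows that the $\Theta_S$ are linearly independent.

Each $v \in \K$ defines a linear map $W_v$ on $\Sym^p V$ by $W_v x\xp{p} \defeq v(x,\cdot)$. This map is equivariant, so Schur's lemma gives
\begin{equation}\label{eq:iso}
  W_v^\dagger W_v=\|v\|^2 I.
\end{equation}
Every unit vector in $\K$ is therefore a cloner, with fidelities \eqref{eq:form}.

The cloner $\Theta_S$ moves the inputs to the positions in $S$ and prepares
\[
  \ket{\Gamma} \defeq D_{q-p}^{-1/2}\sum_\nu \ket{\nu}\ket{\nu}
\]
on the other outputs and the environment. This state takes $\poly(L)$ gates to precision $2^{-\poly(L)}$. Indeed, multisets and their orderings can be ranked and unranked in polynomial time. We create the uniform superposition of sorted multisets, create the uniform superposition of orderings in each of the two registers, and erase the multiset by sorting one register.

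\begin{lemma}\label{lem:action}
For all $p$-subsets $S,T$ and all $Y \subseteq [q]$, including $Y=\varnothing$,
\begin{align}
  \ip{\Theta_T,M_Y\Theta_S}&=1/D_{|(S \cup Y)\setminus T|}, \label{eq:gram}\\
  M_Y\Theta_S&=\frac{D_p}{D_{|S \cup Y|}}\;\E_{T'}\,\Theta_{T'}, \label{eq:action}
\end{align}
where $T'$ is a uniformly random $p$-subset of $S \cup Y$.
\end{lemma}

\begin{proof}
Let $t \defeq |Y \setminus S|$. On the unit sphere,
\[
  (\proj{x}\xp{Y} \otimes I)\,\Theta_S=\ip{x,u}^t\,\Theta_{S \cup Y}.
\]
Its pointwise inner product with $\Theta_T$ is $|\ip{x,u}|^{2|(S \cup Y)\setminus T|}$, so \eqref{eq:moment} gives \eqref{eq:gram}. Its projection to $\Pol_p$ is
\[
  \frac{(u \cdot \partial_x)^t\,\Theta_{S \cup Y}}{(p+d)\cdots(p+d+t-1)}.
\]
The numerator is $t!$ times the sum of the $\binom{p+t}{t}$ vectors $\Theta_{T'}$, which gives \eqref{eq:action}.
\end{proof}

\subsection{Nonnegative superpositions are optimal}

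\begin{proposition}\label{prop:perron}
$F^*(\alpha)$ is the largest eigenvalue of $M$, and $\Delta$ contains a corresponding eigenvector.
\end{proposition}

\begin{proof}
By \eqref{eq:form} and \eqref{eq:iso}, it suffices to find a top eigenvector in $\Delta$. Since $\Delta$ is compact and avoids $0$, we may assume that every singleton has positive weight and then take a limit. By \eqref{eq:action}, the matrix of $M$ in the basis $\Theta_S$ is then nonnegative and irreducible. It has an eigenvector $\theta=\sum_S \beta_S\Theta_S \in \Delta$ with all $\beta_S>0$. Call its eigenvalue $\lambda$.

The basis vector $x^\nu \otimes \ket{b}$ of $\Pol_p \otimes V\xp{q}$ has $\U(d)$-weight $\operatorname{type}(b)-\nu$. Let $\mathcal{N}$ be the span of those basis vectors whose weight is entrywise nonnegative. The operator $M$ commutes with $\U(d)$, so it preserves $\mathcal{N}$, and its entries in this basis are nonnegative. Substituting $u=(1,\dots,1)$ into $\theta$ gives an eigenvector in $\mathcal{N}$ with all coordinates positive. Hence $\lambda$ is the largest eigenvalue of $M$ on $\mathcal{N}$.

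The top eigenspace on the whole space is a representation of $\U(d)$. It contains a weight whose entries differ by at most one, because $\gamma-e_a+e_b$ is a weight whenever $\gamma$ is one and $\gamma_a>\gamma_b$. The entries sum to $q-p>0$, so this weight is nonnegative. The top eigenspace therefore meets $\mathcal{N}$.
\end{proof}

\section{Joint fidelities}\label{sec:joint}

\subsection{An algorithm for fixed dimension}

Let $\kappa \defeq D_{\min(p,q-p)} \le q^{d-1}$.

\begin{theorem}\label{thm:joint}
For any list $\Lambda$, a deterministic algorithm running in time $\poly(\kappa,1/\eps,L)$ computes $F^*(\alpha)$ within $\eps$. It also outputs an $\eps$-optimal cloner, both as an explicit superposition of $O(\kappa^4/\eps^4)$ trivial cloners and as a circuit.
\end{theorem}

\begin{proof}
Taking $Y=\varnothing$ in \eqref{eq:gram} shows that
\begin{equation}\label{eq:narrow}
  1/\kappa \le \ip{v,w} \le 1, \qquad \forall v,w \in \Delta.
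\end{equation}
The algorithm maintains an explicit convex combination $v \in \Delta$, initially $\Theta_{[p]}$. Put
\[
  \rho \defeq \frac{\ip{v,Mv}}{\ip{v,v}}, \qquad g \defeq (M-\rho)v, \qquad \eta \defeq \eps^2/\kappa^2.
\]

\emph{The gradient bounds the error.}
Let $\theta \in \Delta$ be the eigenvector from Proposition~\ref{prop:perron}. By \eqref{eq:narrow},
\begin{equation}\label{eq:grad}
  \|g\| \ge \ip{\theta,g}=(F^*-\rho)\ip{\theta,v} \ge (F^*-\rho)/\kappa.
\end{equation}

\emph{Finding a direction.}
We claim that a $p$-subset $T$ with $\ip{\Theta_T,g} \ge \|g\|^2$ can be found in polynomial time. By \eqref{eq:action}, $Mv=cw$ with $0<c \le 1$ and $w \in \Delta$. Since $g \perp v$, we have $\|g\|^2=c\ip{w,g}$, and so $\ip{w,g} \ge \|g\|^2$. Hence, for some $S$ in the support of $v$ and some $Y \in \Lambda$, a uniformly random $p$-subset $T$ of $S \cup Y$ satisfies $\E_T\ip{\Theta_T,g} \ge \|g\|^2$.

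We try all pairs $(S,Y)$ and choose $T$ by the method of conditional expectations, deciding on one element at a time. By \eqref{eq:gram}, $\ip{\Theta_T,g}$ is an explicit linear combination of the numbers $1/D_{|(S' \cup Y')\setminus T|}$, with $S'$ in the support of $v$ and $Y' \in \Lambda \cup \{\varnothing\}$. After any sequence of decisions, each of these is a function of a single hypergeometric random variable. All conditional expectations can thus be computed exactly, and the claim follows by keeping the best $T$.

\emph{Making progress.}
If $\ip{\Theta_T,g}<\eta$, we stop, and \eqref{eq:grad} gives $F^*-\rho<\eps$. Otherwise $v' \defeq v+\eta\Theta_T$ satisfies $\|v'\| \le 2$ and
\[
  \ip{v',(M-\rho)v'}=2\eta\ip{\Theta_T,g}+\eta^2\ip{\Theta_T,(M-\rho)\Theta_T} \ge \eta^2.
\]
Replacing $v$ by $v'/(1+\eta) \in \Delta$ increases $\rho$ by at least $\eta^2/4$. Since $0 \le \rho \le 1$, there are at most $4\kappa^4/\eps^4$ updates. All numbers involved are rationals of polynomial length.

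\emph{The circuit.}
Write $v=\sum_S\beta_S\Theta_S$. Prepare $\ket{\Gamma}$ and an index register $\sum_S\sqrt{\beta_S}\ket{S}$, permute the outputs according to $S$, and undo the preparation of the index. The branch in which the index returns to zero applies an equivariant map $B$ on $V\xp{p}$ that restricts to $W_v$. Equivariance implies that $B^\dagger B$ preserves $\Sym^p V$, where it equals $\|v\|^2 I$ by \eqref{eq:iso}. Since $\|v\|^2 \ge 1/\kappa$, oblivious amplitude amplification \cite{GSLW19} implements $W_v/\|v\|$ with $O(\sqrt{\kappa})$ repetitions. Running the algorithm with $\eps/2$ leaves room for gate errors.
\end{proof}

\subsection{Hardness for growing dimension}

Unless $\mathrm{P}=\mathrm{NP}$, the parameter $\kappa$ above cannot be replaced by a polynomial in $q$ and $d$.

\begin{theorem}\label{thm:hard}
It is NP-hard to compute $F^*(\alpha)$ within $1/(2q^2)$, even when $d=2q^3$ and $\alpha$ is uniform on a list of pairs.
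\end{theorem}

\begin{proof}
Let $\Lambda$ be the edge set of a graph on $[q]$, and let $e$ be the largest number of edges spanned by $p$ vertices. A trivial cloner gives $F^* \ge e/|\Lambda|$.

Summing the coefficients in $M\theta=F^*\theta$ for $\theta \in \Delta$ shows that $F^*$ is at most the largest column sum of $M$ in the basis $\Theta_S$. By \eqref{eq:action}, column $S$ of $M_Y$ sums to $1$ if $Y \subseteq S$. Otherwise it sums to at most $D_p/D_{p+1}=(p+1)/(p+d) \le 1/(2q^2)$. Therefore
\[
  \frac{e}{|\Lambda|} \le F^* \le \frac{e}{|\Lambda|}+\frac{1}{2q^2}.
\]
As $1/|\Lambda|>2/q^2$, an approximation of $F^*$ determines $e$. It thus decides whether the graph has a clique of size $p$.
\end{proof}

\section{Deforming the Jucys--Murphy elements}\label{sec:JM}

In this section and the next, $\Lambda$ consists of all singletons. Unless stated otherwise, $\alpha_1>\dots>\alpha_q>0$. Put
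\[
  z_i \defeq 1/\alpha_i, \qquad \mu \defeq p+d-1, \qquad
  c_{ij} \defeq \frac{z_i}{z_i-z_j}=\frac{\alpha_j}{\alpha_j-\alpha_i}.
\]

\subsection{A commuting family}

By \eqref{eq:action}, on $\K$ we have $M_{\{i\}}=(I+\Omega_i)/(p+d)$, where
\begin{equation}\label{eq:Omega}
  \Omega_i\Theta_S \defeq
  \begin{cases}
    \mu\,\Theta_S & \text{if } i \in S,\\
    \sum_{j \in S}\sigma_{ij}\Theta_S & \text{if } i \notin S,
  \end{cases}
\end{equation}
and $\sigma_{ij}$ swaps two outputs. Let $K_{ij} \defeq I-\sigma_{ij}$ and
\begin{equation}\label{eq:R}
  R_i \defeq \Omega_i+\sum_{j \ne i}c_{ij}K_{ij}.
\end{equation}
These operators are self-adjoint on $\K$. Since $\alpha_i c_{ij}$ is antisymmetric in $i$ and $j$,
\begin{equation}\label{eq:M}
  M=\frac{I+\sum_i\alpha_i R_i}{p+d}.
\end{equation}
When all ratios $z_i/z_{i-1}$ tend to infinity, $R_i$ tends to $R_i^\infty \defeq \Omega_i+\sum_{j<i}K_{ij}$. Up to a sign and an additive constant, this is the Jucys--Murphy element of the $i$-th output used in \cite{GO22}.

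Formulas \eqref{eq:Omega} and \eqref{eq:R} make sense for any $\mu \in \C$ on the $2^q$-dimensional space with a basis indexed by all subsets of $[q]$. As $c_{ij}+c_{ji}=1$, the sum $\sum_i R_i$ acts on $k$-subsets as the scalar $C_k \defeq k(\mu+q-k)$. Define
\[
  G_i(r) \defeq r_i^2-\mu r_i-\sum_{j \ne i}c_{ij}(r_i-r_j), \qquad
  \Q \defeq \C[r_1,\dots,r_q]/(G_1,\dots,G_q).
\]
The leading monomials $r_i^2$ are coprime, so the $2^q$ squarefree monomials form a basis of $\Q$.

\begin{lemma}\label{lem:quadratic}
For every $\mu$, the operators $R_i$ on the $2^q$-dimensional space commute. Their joint eigenvalues are the zeros of $G$, with the same algebraic multiplicities. Moreover, $\prod_{k=0}^q(\sum_i r_i-C_k)=0$ in $\Q$.
\end{lemma}

\begin{proof}
First let $m \defeq \mu-1 \ge q$ be an integer. Take $q$ qubits at the positions $z_i$ and $m$ auxiliary qubits at position $0$. Consider the vectors that are symmetric in the auxiliary qubits and annihilated by the sum of $\ket{0}\bra{1}$ over all qubits. Such a vector is determined recursively by its component with all auxiliary qubits in $\ket{0}$, and this component is arbitrary because $m \ge q$. On it, the sum of $K_{ai}$ over auxiliary $a$ acts as
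\[
  m\proj{1}_i+\ket{1}\bra{0}_i\sum_{j \in [q]}\ket{0}\bra{1}_j.
\]
This is \eqref{eq:Omega}, with subsets written as bit strings. Hence $R_i=z_iH_i$, where
\[
  H_a \defeq \sum_{b\,:\,z_b \ne z_a}\frac{K_{ab}}{z_a-z_b}.
\]
The Gaudin Hamiltonians $H_1,\dots,H_q$ commute, as a consequence of $[K_{ab},K_{ac}+K_{bc}]=0$.

We have $K_{ai}^2=2K_{ai}$. Since three qubits cannot be antisymmetrized, also $K_{ai}K_{bi}+K_{bi}K_{ai}=K_{ai}+K_{bi}-K_{ab}$. Expanding the square, and using that $K_{ab}$ vanishes on our subspace for auxiliary $a$ and $b$, gives
\[
  H_i^2=\sum_{a \ne i}\frac{H_i-H_a}{z_i-z_a}.
\]
The auxiliary $H_a$ sum to $-\sum_{j \in [q]}H_j$. Multiplying by $z_i^2$ now yields $G_i(R)=0$.

As $\mu \to \infty$, $R_i/\mu$ tends to $\proj{1}_i$. For large integer $\mu$ there are thus $2^q$ distinct joint eigenvalues. They exhaust the zeros of $G$, which are then simple, and all claims follow. Each claim is a polynomial identity in $\mu$. For the claim on multiplicities, this identity equates $\det(I-\sum_i t_iR_i)$ with the determinant of multiplication by $1-\sum_i t_ir_i$ on $\Q$. The claims therefore hold for all $\mu$.
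\end{proof}

Return to $\mu=p+d-1$. Call a zero of $G$ \emph{admissible} if $\sum_i r_i=C_p=p(d+q-1)$. The equation $C_k=C_p$ forces $k=p$ or $k=d+q-1>q$. Hence the admissible zeros, counted with multiplicity, are the $\binom{q}{p}$ joint eigenvalues on $\K$. In particular, they are real.

\subsection{Real rational functions}

Two rational functions are \emph{equivalent} if they differ by post-composition with a M\"obius map. Let $f$ be a real rational function whose critical points lie on $\overline{\R} \defeq \R \cup \{\infty\}$. Then $f^{-1}(\overline{\R})$ is a graph on the Riemann sphere, symmetric about $\overline{\R}$, whose vertices are the critical points. Its isotopy class is the \emph{net} of $f$. It has no loops, and $f$ maps each closed face homeomorphically onto a closed half-plane. A critical point of multiplicity $a$ emits $a$ edges into the upper half-plane.

\begin{theorem}[{\cite[Theorem~3 and the Corollary in Section~1.4]{EG05}}]\label{thm:EG}
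Fix distinct points on $\overline{\R}$ and multiplicities $1 \le a_j \le n-1$ with $\sum_j a_j=2n-2$. The number of classes of rational functions of degree $n$ with these critical points is the number of semistandard tableaux of shape $2 \times (n-1)$ and content $(a_j)$. Each class contains a real function, and a net determines its class.
\end{theorem}

As in \cite[Section~2]{EG05}, we pass between zeros and rational functions through a differential equation:
\begin{equation}\label{eq:ode}
  y''-\Bigl(\frac{\mu-1}{w}+\sum_i\frac{1}{w-z_i}\Bigr)y'+\sum_i\frac{r_i}{w(w-z_i)}\,y=0.
\end{equation}

\begin{lemma}\label{lem:ode}
For an admissible zero $r$, some ratio of two solutions of \eqref{eq:ode} has the form $f_r=w^\mu P/Q$, with real polynomials $P,Q$ of degrees $q-p$ and $p$. It has degree $d+q-1$. Its critical points are $0,z_1,\dots,z_q,\infty$, with multiplicities $\mu-1,1,\dots,1,d+q-p-2$. Distinct admissible zeros have distinct nets, and every admissible zero is simple.
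\end{lemma}

\begin{proof}
The exponents of \eqref{eq:ode} are $0,\mu$ at the origin and $0,2$ at $z_i$. The condition $\sum_i r_i=C_p$ says that the growth orders at infinity are $w^p$ and $w^{d+q-1}$. Substituting a power series at $z_i$ shows that logarithms are absent there exactly when $G_i(r)=0$.

The solution with exponent $\mu$ at $0$ is therefore entire, and hence a polynomial. As $\mu>p$, its degree is $d+q-1$. The Frobenius solution of order $w^p$ is single-valued near infinity, hence on $\C \setminus \{0\}$, so it is a polynomial of degree $p$. These two solutions have no common zero, since $0$ is an exponent at every finite point. Their Wronskian is proportional to $w^{\mu-1}\prod_i(w-z_i)$. This proves the claims about $f_r$.

Conversely, take a rational function with this degree and these critical points. Its numerator and denominator solve a Fuchsian equation with the same exponents and Wronskian. That equation has the form \eqref{eq:ode} and has no logarithms, so its $r$ is admissible. Thus admissible zeros correspond bijectively to classes, and Theorem~\ref{thm:EG} shows that their nets are distinct.

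It remains to count tableaux. The first letter fills the first $\mu-1$ cells of the top row, and the last letter fills all but the first $p$ cells of the bottom row. Since $p \le \mu-1$, the remaining $q-p$ top cells and $p$ bottom cells share no column. There are thus $\binom{q}{p}$ distinct admissible zeros. This equals their number with multiplicity, so all are simple.
\end{proof}

\subsection{Two estimates}

For $2 \le k \le q$, define
\[
  o_k \defeq \frac{z_k}{z_{k-1}}-1, \qquad b_k \defeq \mu+1+\frac{1}{o_k}, \qquad
  J_k \defeq \frac{1}{b_k}\sum_{i \ge k}R_i.
\]
Explicitly,
\begin{equation}\label{eq:J}
  b_kJ_k=\sum_{i \ge k}\Omega_i+\sum_{k \le j<i}K_{ij}+\sum_{j<k \le i}c_{ij}K_{ij}.
\end{equation}
Here $\|\Omega_i\| \le \mu$, and $1<c_{ij} \le 1+1/o_k$ in the last sum. Hence $\|J_k\| \le q^2$ on $\K$. Write $J(r) \in \R^{q-1}$ for the joint eigenvalue of $(J_2,\dots,J_q)$ that corresponds to $r$, and let
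\[
  \ell \defeq 2+\log\mu+\max_k|\log o_k|.
\]

\begin{lemma}\label{lem:gap}
There is an absolute constant $c>0$ such that any two distinct admissible zeros satisfy $\|J(r)-J(\tilde r)\| \ge c/(q^2\ell)$.
\end{lemma}

\begin{lemma}\label{lem:jacobian}
At every admissible zero, the Jacobian satisfies $\|G'(r)^{-1}\| \le 2^{\poly(q,\ell)}$.
\end{lemma}

The proofs are in Appendices~\ref{apx:gap} and~\ref{apx:jacobian}.

\section{Single-clone fidelities}\label{sec:single}

\subsection{A path to the trivial cloner}

For $\tau \ge 0$, replace every $o_k$ by $e^\tau o_k$. This defines weights $\alpha(\tau)$ and operators $R_i(\tau)$ and $J_k(\tau)$. Let $\theta(\tau) \in \K$ be the unit Perron vector of $M(\tau)$. Its eigenvalue on $\K$ is simple, so by \eqref{eq:M} it is a joint eigenvector of the $R_i(\tau)$. Call its joint eigenvalue $r(\tau)$. Both depend continuously on $\tau$.

\begin{lemma}\label{lem:start}
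Let $r^\infty \defeq (\mu,\dots,\mu,p,\dots,p)$, with $p$ entries equal to $\mu$. Then
\[
  \|r(\tau)-r^\infty\|+\|\theta(\tau)-\Theta_{[p]}\| \le 2^{\poly(L)}e^{-\tau}.
\]
At $\tau=\infty$ we have $\|G'(r^\infty)^{-1}\| \le 2^{\poly(L)}$.
\end{lemma}

\begin{proof}
In the basis $\Theta_S$, all off-diagonal entries of \eqref{eq:J} are nonpositive. Indeed, each entry $+1$ from $\Omega_i$ meets an entry at most $-1$ from the term with $K_{ij}$. Since $\theta(\tau)$ has positive coefficients, it belongs to the smallest eigenvalue of every $J_k(\tau)$. The total sum of $r$ is fixed, so $r(\tau)$ maximizes every partial sum $r_1+\dots+r_k$ among the admissible zeros. Any limit point of $r(\tau)$ does the same for $R^\infty$.

Order the $p$-subsets by the sum of their elements. Then every $R_i^\infty$ is triangular. With $n \defeq |S \cap [i-1]|$, its diagonal entry at $S$ is $\mu+i-1-n$ if $i \in S$, and $n$ otherwise. The first value is the larger. The joint eigenvalues of $R^\infty$ are thus distinct integer vectors. The lexicographically largest is $r^\infty$, with eigenvector $\Theta_{[p]}$. Hence $r(\tau) \to r^\infty$.

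The rate follows from $\|R_i(\tau)-R_i^\infty\| \le 2^{\poly(L)}e^{-\tau}$, because the $R_i^\infty$ are commuting self-adjoint operators with simple integer joint spectrum.

At $\tau=\infty$, the Jacobian is an integer triangular matrix with diagonal entries $2r_i^\infty-\mu-i+1$. These are at least $d$ for $i \le p$ and at most $1-d$ for $i>p$. Cramer's rule gives the last claim.
\end{proof}

Fix $\tau_1=\poly(L)$, with $e^{\tau_1}$ a power of two, large enough for two things to hold. First, $\theta(\tau_1)$ is within $\eps/100$ of $\Theta_{[p]}$. Second, Newton's method started at $r^\infty$ converges quadratically to $r(\tau_1)$. The second is possible because $G$ has a constant second derivative, so the basin of a zero $r$ has radius $\Omega(1/\|G'(r)^{-1}\|)$.

On $[0,\tau_1]$ we have $\ell=\poly(L)$. By Lemma~\ref{lem:gap}, the joint spectrum of $J(\tau)$ is separated there by some $\gamma=1/\poly(L)$.

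\begin{lemma}\label{lem:analytic}
The operators $J_k(\tau)$ are holomorphic and have norm at most $4q^2$ for $|\im\tau| \le 1/q$. Around every $\tau_0 \in [0,\tau_1]$, the function $r(\tau)$ extends holomorphically to a disk of radius $1/\poly(L)$, on which it is bounded by $2^{\poly(L)}$.
\end{lemma}

\begin{proof}
For $j<i$ we have $c_{ij}=1+1/(z_i/z_j-1)$. The denominator is a polynomial in $e^\tau$ of degree less than $q$ with nonnegative coefficients. In the strip, its real part is at least $\cos 1>1/2$ times its value at $\re\tau$. The same lower bound holds for $b_k$. This proves the first claim, and Cauchy's estimate gives $\|\dot J_k\|=O(q^3)$ for $|\im\tau| \le 1/(2q)$.

Consider $N(\tau) \defeq \sum_k\bigl(J_k(\tau)-\lambda_k\bigr)^2$, where $\lambda_k$ is the eigenvalue of $J_k(\tau_0)$ on $\theta(\tau_0)$. The self-adjoint operator $N(\tau_0)$ has a simple eigenvalue $0$, and its other eigenvalues are at least $\gamma^2$. On a disk of radius $\gamma^2/\poly(q)$ we have $\|N(\tau)-N(\tau_0)\|<\gamma^2/2$. There the Riesz projection of $N(\tau)$ for the circle of radius $\gamma^2/2$ is holomorphic and has rank one. It commutes with every $R_i(\tau)$, so its range is a joint eigenline. The eigenvalues on this line extend $r(\tau)$ and are bounded by the operator norms.
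\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:single}
Let $\Lambda$ consist of singletons, with $1 \le p<q$ and $d \ge 2$ arbitrary.
\begin{enumerate}[(a)]
\item If the weights are positive and distinct, then \eqref{eq:quad} has exactly $\binom{q}{p}$ solutions with $\sum_i r_i=p(d+q-1)$. They are real, and $F^*(\alpha)$ is given by \eqref{eq:value}.
\item For any rational probability vector $\alpha$, a deterministic algorithm computes $F^*(\alpha)$ within $\eps$ in time $\poly(L)$.
\item An $\eps$-optimal circuit can be constructed deterministically in time $\poly(L)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:perron}, equation \eqref{eq:M} and Lemmas~\ref{lem:quadratic} and~\ref{lem:ode}. The weighted fidelity of any cloner is $1$-Lipschitz in $\alpha$ for the $\ell^1$ norm. For (b) and (c) we may therefore perturb $\alpha$ by $\eps/10$ and relabel the outputs so that $\alpha_1>\dots>\alpha_q>0$.

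\emph{Part (b).}
We compute $r(\tau_1)$ by Newton's method and then move to $\tau=0$ in $\poly(L)$ steps, keeping $e^\tau$ rational.

Consider a step that starts at $\tau_0$, and use the variable $t \defeq e^{\tau-\tau_0}-1$. Write $G(r)=r \circ r-A(t)r$, where $\circ$ is the entrywise product. The entries of $A(t)=\sum_n A_nt^n$ are explicit rational functions. The Taylor coefficients of $r=\sum_n r^{(n)}t^n$ satisfy
\begin{equation}\label{eq:taylor}
  G'(r^{(0)})\,r^{(n)}=\sum_{l=1}^{n}A_l\,r^{(n-l)}-\sum_{l=1}^{n-1}r^{(l)} \circ r^{(n-l)}.
\end{equation}
By Lemma~\ref{lem:analytic}, the series is bounded by $2^{\poly(L)}$ on a disk of radius $1/\poly(L)$. We step by at most half this radius, so truncation after $n$ terms causes error $2^{\poly(L)-n}$. By Lemma~\ref{lem:jacobian}, the Newton basin at the new point has radius $2^{-\poly(L)}$. Some $n=\poly(L)$ therefore suffices to land in it.

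Up to this order, all coefficients in \eqref{eq:taylor} and the inverse Jacobian are bounded by $2^{\poly(L)}$. Each application of the recursion amplifies errors by at most $2^{\poly(L)}$, and hence so do all $n$ applications together. Polynomially many bits of $r^{(0)}$ and of working precision are thus enough. Newton's method restores this precision at the new point, so errors do not accumulate from step to step. At $\tau=0$ we evaluate \eqref{eq:M} on $r(0)$.

\emph{Part (c).}
We run the trivial cloner $\Theta_{[p]}$ and then transport it along the path. The transport may act only on the outputs and the environment, so we first rewrite $\Omega_i$.

Let $\Omega_i' \defeq \sum_{a,b}\ket{a}\bra{b}_i \otimes u_a\,\partial/\partial u_b$. On qudits, this is a sum of $q-p$ terms. Each is $d$ times the projector onto the maximally entangled state of output $i$ and one environment qudit. It maps $\Theta_S$ to $(d+q-p-1)\Theta_S$ if $i \notin S$, and to $\sum_{j \notin S}\sigma_{ij}\Theta_S$ if $i \in S$. Comparison with \eqref{eq:Omega} gives
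\[
  \Omega_i=dI+\sum_{j \ne i}\sigma_{ij}-\Omega_i' \qquad \text{on } \K.
\]
Substituting this into \eqref{eq:J} extends $J_k$ to a Hermitian operator on the outputs and the environment that preserves $\K$. Since $b_k \ge d$, both $J_k$ and $\dot J_k$ are combinations of swaps and two-qudit projectors with total absolute coefficient $\poly(q)$. They have block encodings with $\poly(L)$ gates and normalization $\poly(q)$.

Next we construct a generator in the spirit of quasi-adiabatic continuation \cite{HW05}. Let $B \defeq \sum_k[\dot J_k,J_k]$ and
\begin{equation}\label{eq:generator}
  X(\tau) \defeq \int_0^{t_1}\E_\xi\bigl[e^{\mathrm{i}\,\xi \cdot J}\,B\,e^{-\mathrm{i}\,\xi \cdot J}\bigr]\,dt,
\end{equation}
where $\xi \in \R^{q-1}$ is a centered Gaussian with covariance $2tI$. This operator is anti-Hermitian and preserves $\K$.

Choose a smooth real orthonormal joint eigenbasis $\theta_a(\tau)$ of $\K$, with joint eigenvalues $\lambda_a(\tau)$ for $J$. Then $\ip{\theta_a,\dot\theta_a}=0$. Differentiating the eigenvalue equations gives
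\[
  \ip{\theta_a,B\theta_b}=\|\lambda_a-\lambda_b\|^2\,\ip{\theta_a,\dot\theta_b}.
\]
The Gaussian average multiplies this entry by $e^{-t\|\lambda_a-\lambda_b\|^2}$, so
\[
  \ip{\theta_a,X\theta_b}=\bigl(1-e^{-t_1\|\lambda_a-\lambda_b\|^2}\bigr)\ip{\theta_a,\dot\theta_b}.
\]
It follows that $\|X\theta-\dot\theta\| \le \|B\|\gamma^{-2}e^{-t_1\gamma^2}$. For a suitable $t_1=\poly(L)$, the evolution generated by $X$ from $\tau_1$ to $0$ sends $\Theta_{[p]}$ to a vector of $\K$ within $\eps/10$ of $\theta(0)$. By \eqref{eq:iso}, the corresponding isometries are equally close in operator norm.

It remains to implement this evolution. Truncate the Gaussians at $\poly(L)$ standard deviations and discretize \eqref{eq:generator} on a grid with $\poly(L)$-bit coordinates. This changes $X$ by $2^{-\poly(L)}$. Each $e^{\mathrm{i}\,\xi \cdot J}$, controlled on $\xi$, costs $\poly(L)$ gates by Hamiltonian simulation. Preparing the grid weights in superposition then block-encodes $X(\tau)$ with normalization $\poly(L)$ \cite{GSLW19}. Time-dependent simulation \cite{KSB19} has cost polynomial in the normalization and the total time, and polylogarithmic in the inverse error and in $\max\|\dot X\|$. The whole circuit has $\poly(L)$ gates, all computable in time $\poly(L)$.
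\end{proof}

\section{Applications}\label{sec:app}

\subsection{Deciding whether prescribed fidelities are achievable}

The problem as posed in \cite{Kay14} prescribes targets $f_Y \in [0,1]$ and asks for a cloner with $F_Y \ge f_Y$ for all $Y \in \Lambda$. One exists exactly when the \emph{margin}
\[
  \max_\Phi\,\min_{Y \in \Lambda}\bigl(F_Y(\Phi)-f_Y\bigr)
\]
is nonnegative. We take the targets to be rational and include their length in $L$.

\begin{corollary}\label{cor:margin}
The margin can be computed deterministically within $\eps$ in time $\poly(\kappa,1/\eps,L)$. If $\Lambda$ consists of singletons, time $\poly(L)$ suffices.
\end{corollary}

\begin{proof}
By the minimax theorem, the margin is the minimum of $F^*(\alpha)-\sum_Y\alpha_Yf_Y$ over probability vectors $\alpha$. This is the value of a zero-sum game with payoffs in $[-1,1]$. Theorem~\ref{thm:joint} supplies approximate best responses, and \eqref{eq:gram} gives their payoffs exactly. Multiplicative weights \cite{AHK12} finds the value in $O(\eps^{-2}\log(2|\Lambda|))$ rounds.

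For singletons, Theorem~\ref{thm:single} evaluates the same convex function in time polynomial in the number of digits requested. The ellipsoid method for convex functions given by an evaluation oracle \cite[Section~4.3]{GLS88} then minimizes it in time $\poly(L)$.
\end{proof}

\subsection{Depolarizing marginals}

On input $\ket{x}\xp{p}$, the $i$-th output of an equivariant cloner is $s_i\proj{x}+(1-s_i)I/d$ for some $s_i$. The realizable vectors $s$ are plotted in \cite{GO22} for $p=1$ and $q=3$. Local depolarization lowers a positive $s_i$ to any smaller nonnegative value. A vector $s \in [0,1]^q$ is therefore realizable exactly when the targets $f_i=s_i+(1-s_i)/d$ have nonnegative margin. Corollary~\ref{cor:margin} tests this up to $\eps$ in time $\poly(L)$, for all $p$, $q$ and $d$.

\subsection{Two checks}

\begin{example}[Equal weights]
Summing the $\Omega_i$ gives $\sum_i\Omega_i=C_pI-\sum_{i<j}K_{ij}$, whose largest eigenvalue is $C_p$. Hence
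\[
  F^*=\frac{q+p(d+q-1)}{q(p+d)},
\]
which is the formula of Keyl and Werner \cite{KW99}.
\end{example}

\begin{example}[$p=1$, $q=2$ and $d=2$]
For $\alpha=(2/3,1/3)$, the admissible solutions of \eqref{eq:quad} are $r=(\pm\sqrt3,\,3\mp\sqrt3)$. Thus $F^*=2/3+\sqrt3/9$, in agreement with the trade-off for two qubit clones \cite{Cer00}.
\end{example}

\appendix

\section{Proof of Lemma~\ref{lem:gap}}\label{apx:gap}

Let $f \defeq f_r$ and $\tilde f \defeq f_{\tilde r}$. By \eqref{eq:ode}, their Schwarzian derivatives differ by $2\phi$, where
\[
  \phi(w) \defeq \sum_i\frac{\tilde r_i-r_i}{w(w-z_i)}.
\]
Put $\omega \defeq \min\{\pi,(4q+1)\pi/\mu\}$ and $\Sigma \defeq \{w : 0 \le \arg w \le \omega\}$. We first show that $r \ne \tilde r$ implies
\begin{equation}\label{eq:L1}
  \iint_\Sigma|\phi|\,dA>\frac14.
\end{equation}
Suppose instead that the integral is at most $1/4$. We will deduce that the two nets agree.

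\subsection{A strip around an edge}

Fix $i \in [q]$. Let $e$ be the edge of the net of $f$ that leaves $z_i$ into the upper half-plane, and let $v$ be its other endpoint. Compose $f$ with a real M\"obius map to obtain $h$ with $h(z_i)=0$, $h(v)=\infty$ and $h(e)=(0,\infty)$.

The function $\zeta=\log h$ maps the union of $e$ and its two adjacent faces conformally onto the strip $|\im\zeta|<\pi$. Let $w(\zeta)$ be its inverse. Each horizontal line is mapped by $w$ to a simple arc from $z_i$ to $v$ in the upper half-plane.

These arcs lie in $\Sigma$. By continuity it suffices to consider $\im\zeta \ne 0$. Along such an arc $f$ stays in one open half-plane, so $\arg f$ changes by at most $\pi$. Follow the arc from $z_i$ to the first point $w_*$ at which $\arg w$ reaches a given value $\omega_*$. The segments $[w_*,0]$ and $[0,z_i]$ complete this piece to a Jordan curve. That curve winds at most once around any point, and each segment subtends an angle at most $\pi$.

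Consequently $\arg(w-a)$ changes by at most $4\pi$ along the piece, for every $a$ not on it. Points on the two segments are covered by continuity, and for real $a$, including $a=z_i$, the change is at most $\pi$. The polynomials in $f=w^\mu P/Q$ have $q$ roots in total, and none lies on the open arc. Hence $\mu\omega_* \le \pi+4\pi q$, as claimed.

\subsection{The edge persists}

Put $\psi(\zeta) \defeq \phi(w(\zeta))\,w'(\zeta)^2$. By change of variables, the integral of $|\psi|$ over the strip is at most $1/4$. So there are two horizontal lines $\im\zeta=t_\pm$, with $\pm t_\pm \in [\pi/3,2\pi/3]$, on each of which
\[
  \int|\psi| \le \frac{3}{4\pi}.
\]
By the chain rule for the Schwarzian, $\tilde f(w(\zeta))$ is a ratio of two solutions of $y''=(\frac14-\psi)y$. On either line, this equation has a solution $e^{\zeta/2}a(\zeta)$ determined by
\[
  a(\zeta)=1-\int_{-\infty}^{\zeta}(1-e^{\xi-\zeta})\,\psi(\xi)\,a(\xi)\,d\xi,
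\]
where the integral runs along the line. The kernel lies in $[0,1]$. Iteration gives $|a-1| \le e^{3/(4\pi)}-1<0.3$, and $a \to 1$ at the left end. In the same way there is a solution $e^{-\zeta/2}b(\zeta)$ with $|b-1|<0.3$.

The ratio $e^\zeta a/b$ tends to $0$ and $\infty$ at the two ends of the line. Since $\tilde f(w(\zeta))$ is a M\"obius image of it, $\tilde f(z_i) \ne \tilde f(v)$. Compose $\tilde f$ with a real M\"obius map to obtain $\tilde h$ with $\tilde h(z_i)=0$ and $\tilde h(v)=\infty$. Both $h$ and $\tilde h$ are real and have a double zero at $z_i$, so we can rescale $\tilde h$ by a real constant to make $\tilde h/h \to 1$ there.

On each line we now have $\tilde h=Ce^\zeta a/b$ for a constant $C$. The normalization forces $b \to C$ at the left end, so $|C-1| \le 0.3$. Therefore
\[
  |\arg\tilde h-t_\pm| \le 3\arcsin(0.3)<\pi/3,
\]
and $\tilde h$ is finite and non-real on both arcs $w(\R+\mathrm{i}t_\pm)$.

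These arcs leave $z_i$ at angles $(\pi+t_\pm)/2$. The edge of $\tilde f$ at $z_i$ leaves vertically, so it starts between them. It cannot cross either arc and it is not a loop. It must therefore end at $v$.

This holds for every $i \in [q]$. In both nets, all remaining edges in the upper half-plane join $0$ to $\infty$. A system of non-crossing chords is determined by its endpoints, so the nets agree. Lemma~\ref{lem:ode} gives $r=\tilde r$, which proves \eqref{eq:L1}.

\subsection{Estimating the integral}

Let $\delta \defeq J(\tilde r)-J(r)$. Since $\sum_i(\tilde r_i-r_i)=0$, summation by parts gives
\[
  \phi(w)=\sum_{k=2}^q b_k\delta_k\,\frac{z_k-z_{k-1}}{w(w-z_{k-1})(w-z_k)}.
\]
Let $I_k$ be the integral over $\Sigma$ of the modulus of the $k$-th fraction. Rescale so that $z_{k-1}=1$ and $z_k=1+o$, where $o=o_k$. Below, $\lesssim$ hides absolute constants.

For $a \ge 1$ and $0 \le \vartheta \le \pi$ we have $|se^{\mathrm{i}\vartheta}-a| \gtrsim |s-a|+\vartheta$. Use polar coordinates and split the radial integral at $1+o/2$. This gives
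\begin{align*}
  I_k &\lesssim \int_0^\omega\!\int_0^\infty\frac{o\,dt\,d\vartheta}{(t+\vartheta)(t+\vartheta+o)}
   =\int_0^\omega\log\Bigl(1+\frac{o}{\vartheta}\Bigr)d\vartheta\\
  &=\omega\log\Bigl(1+\frac{o}{\omega}\Bigr)+o\log\Bigl(1+\frac{\omega}{o}\Bigr)
  \lesssim \min(\omega,o)\,\ell \lesssim \frac{q\ell}{b_k}.
\end{align*}
Together with \eqref{eq:L1}, this yields $1 \lesssim q\ell\sum_k|\delta_k| \le q^2\ell\,\|\delta\|$. \qed

\section{Proof of Lemma~\ref{lem:jacobian}}\label{apx:jacobian}

We use the classical residue functional of a complete intersection, deriving the one property we need. For $P \in \Q$, let $\operatorname{res}P$ be the coefficient of $r_1\cdots r_q$ in the squarefree representative of $P$. Each admissible zero $a$ is simple, so its local factor in $\Q$ is spanned by an idempotent $e_a$.

Write $G(r)=r \circ r-Ar$. Then
\[
  G(r)=\bigl(\diag(r+a)-A\bigr)(r-a).
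\]
Multiplying by the adjugate shows that every $r_i-a_i$ annihilates $\det(\diag(r+a)-A)$ in $\Q$. This determinant is therefore a multiple of $e_a$, and evaluation at $a$ identifies the multiple as $\det G'(a)$. The determinant is a combination of squarefree monomials with top coefficient $1$. Hence
\begin{equation}\label{eq:res}
  \operatorname{res}e_a=\frac{1}{\det G'(a)}.
\end{equation}

Choose an admissible zero $a$ that minimizes $|\det G'(a)|$. Let $\gamma_0 \defeq c/(q^2\ell)$ be the bound from Lemma~\ref{lem:gap}, let $n \defeq \lceil 4q^5(q+1)/\gamma_0^2\rceil$, and define
\[
  P(r) \defeq \Bigl(1-\frac{1}{4q^5}\sum_{k=2}^q\bigl(J_k(r)-J_k(a)\bigr)^2\Bigr)^{n}
  \prod_{\substack{0 \le k \le q\\ k \ne p}}\frac{\sum_i r_i-C_k}{C_p-C_k}.
\]
By the last claim of Lemma~\ref{lem:quadratic}, the product on the right is the sum of $e_b$ over all admissible $b$. So $P=\sum_b P(b)e_b$ in $\Q$.

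We have $P(a)=1$. For admissible $b \ne a$, the bounds $\gamma_0^2 \le \|J(b)-J(a)\|^2 \le 4q^5$ give $0 \le P(b) \le 2^{-q-1}$. There are at most $2^q$ such $b$, so \eqref{eq:res} and the choice of $a$ imply
\[
  |\operatorname{res}P| \ge \frac{1}{2\,|\det G'(a)|}.
\]

On the other hand, $P$ has degree $\poly(q,\ell)$, and the absolute values of its coefficients sum to at most $2^{\poly(q,\ell)}$. Replacing a factor $r_i^2$ of a monomial by $(Ar)_i$ lowers its degree by one. It multiplies the corresponding coefficient sum by at most $\sum_j|A_{ij}| \le q\,2^{O(\ell)}$. Reducing $P$ to squarefree form in this way shows that $|\operatorname{res}P| \le 2^{\poly(q,\ell)}$.

Thus $|\det G'(r)| \ge 2^{-\poly(q,\ell)}$ at every admissible zero. The entries of $G'(r)$ are at most $q\,2^{O(\ell)}$, since $|r_i| \le \|R_i\|$. Cramer's rule completes the proof. \qed

\end{document}
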